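# On the Existence of the Limit in Subspace Correction Methods for Isotropic Total Variation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods for total variation (TV) minimization go back to [3, 4]. Hintermüller and Langer [6, 7] carried them over to the $L^1$-$L^2$-TV model, which has an $\ell^1$-term with an operator $S$ and a quadratic term with an operator $T$; see (1) below. They show that the energy decreases, that the steps tend to zero and that subsequences converge. They also use Lagrange multipliers to estimate the distance of an accumulation point $u^{(\infty)}$ from the minimizer. This distance can be positive [9], see also [5]. A more basic question seems not to have been raised: does the sequence converge at all?

The general theory of block coordinate descent does not decide this. The results in [1, 12] require the non-smooth term to be separable. Without separability, small steps do not imply small subgradients, so the Kurdyka–Łojasiewicz argument is unavailable. Voráček and Werner [13] prove convergence of a coordinate method for non-separable functions, but these are piecewise affine. The non-convergent examples in [10] and [2] concern, respectively, a non-convex function and a smooth convex function with many minimizers.

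In this paper we consider the isotropic TV and an injective $T$, so that the minimizer is unique. The answer depends on $S$.

- If $S$ is diagonal or the $\ell^1$-term is absent, then the whole sequence converges (Theorem 1). This holds for the sequential method on any domain decomposition. It holds for the parallel method if no stencil of the gradient meets all subdomains. Thus TV denoising, $L^1$-$L^2$-TV denoising and $L^2$-TV deblurring with an injective blur are covered.
- For general $S$ the sequential method can fail to converge, even with $T=I$ and two overlapping stripes. Its accumulation points can form a circle (Theorem 2).

To our knowledge Theorem 1 is the first result that gives convergence of these iterates for all data, whether or not the limit is optimal. It rests on a conservation law for the multipliers of [7]: their distribution over the grey levels can change only at the expense of energy.

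## 2 Notations

Let $\Omega=\{1,\dots,N\}^2$ and $H=\mathbb R^{\Omega}$, with Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We take the step-size $h=1$, since other values only rescale the weights in (1).

As in [7], $\nabla u(x)\in\mathbb R^2$ consists of the two forward differences, a difference being zero if it would leave $\Omega$. It depends on the *stencil* $\Sigma_x=\{x,x+(1,0),x+(0,1)\}\cap\Omega$. Its Euclidean length $|\nabla u(x)|$ equals the oscillation of $u$ on $\Sigma_x$ up to a factor $\sqrt2$. We write $1_E$ for a characteristic function and $|\mathcal X|$ for the Lebesgue measure of $\mathcal X\subset\mathbb R$.

For $a,p\in\mathbb R^2$ with $|p|\le1$ put $e(p,a)=|a|-p\cdot a$. This vanishes exactly if $p$ is a subgradient of $|\cdot|$ at $a$. For $a\ne0$ we have $2e(p,a)\ge|a|\,\big|p-a/|a|\big|^2$.

## 3 Subspace Correction Approaches

We consider

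$$J(u)=\alpha_S\|Su-g_S\|_{\ell^1}+\alpha_T\|Tu-g_T\|^2+\sum_{x\in\Omega}|\nabla u(x)|,\tag{1}$$

where $S,T:H\to H$ are linear, $T$ is injective, $\alpha_S\ge0$ and $\alpha_T>0$. Let $\Omega_1,\dots,\Omega_D$ cover $\Omega$, with or without overlap, and let $V_i$ consist of the functions vanishing outside $\Omega_i$. A *step* in $\Omega_i$ replaces $u$ by

$$v=\mathop{\arg\min}_{v\in u+V_i}\ J(v)+Q(v-u).\tag{2}$$

The choice $Q(s)=\alpha_T(\delta\|s\|^2-\|Ts\|^2)$ with $\delta>\|T\|^2$ gives the surrogate functional of [7]. We also allow $Q=0$, which is exact subspace minimization. Fix integers $L_i\ge1$ and $u^0\in H$.

- The *sequential method* performs $L_1$ steps in $\Omega_1$, then $L_2$ steps in $\Omega_2$, and so on cyclically. We let $u^n$ run through all inner iterates.
- The *parallel method* performs, for each $i$, $L_i$ steps in $\Omega_i$ starting from $u^n$. If $\hat u_1,\dots,\hat u_D$ are the results, then $u^{n+1}=\frac1D\sum_i\hat u_i$.

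For $D=2$ these are the algorithms (4) and (5) of [7]; the partition of unity used there does not affect the sum of the components. For the parallel method we always assume that

$$\text{every stencil }\Sigma_x\text{ is disjoint from at least one }\Omega_i.\tag{3}$$

This holds, for example, for any four or more disjoint subdomains.

By optimality in (2) there are $p(x)\in\partial|\cdot|(\nabla v(x))$ and a subgradient $s^*$ of the $\ell^1$-term at $v$ such that

$$\eta:=s^*+2\alpha_TT^*(Tv-g_T)+\nabla^*p+Q'(v-u)\quad\text{vanishes on }\Omega_i.\tag{4}$$

Up to its sign, $\eta$ is the Lagrange multiplier of [7]. Since $\langle\eta,u-v\rangle=0$ and $Q\ge0$, convexity gives

$$J(u)-J(v)\ge\alpha_T\|T(u-v)\|^2+\sum_xe\big(p(x),\nabla u(x)\big).\tag{5}$$

As in [7], it follows for both methods that the iterates are bounded, that all steps tend to zero, and that $\Delta_n:=J(u^n)-J(u^{n+1})\ge0$ is summable.

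### 3.1 The Distribution of the Multiplier over the Grey Levels

Fix $A\subset\Omega$, a set $Z$ of pixels with $\Sigma_x\subset A$ for all $x\in Z$, and $\xi\in\mathbb R^A$. An *$\varepsilon$-state* is a triple $(v,p,\eta)$ with $v,\eta\in\mathbb R^A$ and $p(x)\in\partial|\cdot|(\nabla v(x))$ for $x\in Z$, such that

$$\Big|\langle\eta-\xi,\phi\rangle-\sum_{x\in Z}p(x)\cdot\nabla\phi(x)\Big|\le\varepsilon\|\phi\|_\infty\qquad\text{for all }\phi\in\mathbb R^A.$$

Its *load function* is
$$\Psi(t)=\sum_{x\in A,\ v(x)>t}\eta(x),\qquad t\in\mathbb R.$$
Any two $\varepsilon$-states satisfy

$$\Big|\langle\eta-\eta',\phi\rangle-\sum_{x\in Z}(p-p')(x)\cdot\nabla\phi(x)\Big|\le2\varepsilon\|\phi\|_\infty.\tag{6}$$

Let $m$ be the number of pixels in $A$. The first lemma says that if the multiplier sits at prescribed grey levels, then $\Psi(t_0)$ can take only boundedly many essentially different values.

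**Lemma 1.** *There is an integer $n_0=n_0(m)$ such that for every $\gamma>0$ the following holds for all sufficiently small $\kappa>0$. Let $t_0\in\mathbb R$, let $P$ be a list of $m$ real numbers, and let $\mathcal X\subset\mathbb R$ satisfy $|\mathcal X\cap[t_0-r,t_0+r]|\le\kappa r$ for all $r>0$. Consider $n_0$ $\kappa$-states, each satisfying*

$$|\Psi(t)-\Psi(t')|\le\kappa\quad\text{whenever }t,t'\notin\mathcal X\text{ lie in the same component of }\mathbb R\setminus P.\tag{7}$$

*Then two of the $n_0$ values $\Psi(t_0)$ differ by less than $\gamma$.*

*Proof.* We may take $t_0=0$. Suppose that the assertion fails along a sequence $\kappa\to0$. The values $v(x)$ of the $n_0$ states and the entries of $P$ form finitely many real sequences. Pass to a subsequence along which each has a constant sign or is zero, all their ratios converge in $[-\infty,\infty]$, and all $p(x)$ converge. Call two of these sequences *equivalent* if both vanish or if their ratio tends to $1$.

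The *type* of a state records the signs of its values and all equivalences among its values and the entries of $P$. We let $n_0$ exceed the number of types. Then two states $(v,p,\eta)$ and $(v',p',\eta')$ have the same type. In particular, equivalence of values divides $A$ into the same *classes* for both.

Call a class *pinned* if its values vanish or are equivalent to an entry of $P$. On a pinned class $v(x)$ and $v'(x)$ are equivalent.

Let $C$ be a class that is not pinned, and let $s$ be a value of $v$ on $C$. For some fixed $c\in(0,1)$, the interval between $(1-c)s$ and $(1+c)s$ eventually contains no entry of $P$ and no value of $v$ outside $C$. Its two outer quarters have length $c|s|/2>2\kappa|s|$, so each contains a level outside $\mathcal X$. These two levels enclose exactly the values of $v$ on $C$. Hence (7) gives $\langle\eta,1_C\rangle\to0$. In the same way $\langle\eta',1_C\rangle\to0$.

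Call $x\in Z$ *open* if $\Sigma_x$ meets more than one class. Then $|\nabla v(x)|\ge c'\max_{\Sigma_x}|v|>0$ for a fixed $c'>0$, and likewise for $v'$. We claim that $\bar p(x)=\lim p(x)$ and $\bar p'(x)=\lim p'(x)$ agree at every open $x$.

Otherwise let $Z'$ be the set of open pixels where they differ. Let $\rho$ be the maximum of $|v|$ and $|v'|$ on the stencils of $Z'$. Define
$$\phi(y)=\lim\frac{v(y)-v'(y)}{\rho}$$
if $v(y)/\rho$ and $v'(y)/\rho$ both stay bounded, and $\phi(y)=0$ otherwise. Then $\phi$ is constant on classes and vanishes on pinned classes. Therefore $\langle\eta-\eta',\phi\rangle\to0$, and (6) yields
$$\sum_{x\in Z'}(\bar p-\bar p')(x)\cdot\nabla\phi(x)=0.$$
For $x\in Z'$ the vectors $\bar p(x),\bar p'(x)$ have length one, and $\nabla\phi(x)=\lambda\bar p(x)-\lambda'\bar p'(x)$ with $\lambda=\lim|\nabla v(x)|/\rho$ and $\lambda'=\lim|\nabla v'(x)|/\rho$. So the summand equals $(\lambda+\lambda')(1-\bar p(x)\cdot\bar p'(x))\ge0$. It is positive for a stencil on which $\rho$ is attained infinitely often. This contradiction proves the claim.

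Finally, $E=\{v>0\}=\{v'>0\}$ is a union of classes, so $\nabla1_E(x)=0$ for every $x\in Z$ that is not open. By (6), $\Psi(0)-\Psi'(0)=\langle\eta-\eta',1_E\rangle\to0$, contrary to our assumption. $\square$

It follows that small changes of the load function cannot accumulate, however many of them there are.

**Proposition 1.** *For every $\theta>0$ there are $\varepsilon_0>0$ and $K$ with the following property. Let $\Psi_0,\Psi_1,\dots$ be the load functions of a finite sequence of $\varepsilon_0$-states. Suppose that $|\Psi_{n+1}-\Psi_n|\le\varepsilon_0$ for all $n$ outside a set $\mathcal B$ of finite measure. Then, outside a set of measure at most $K|\mathcal B|$, we have $|\Psi_n-\Psi_{n'}|\le\theta$ for all $n,n'$.*

*Proof.* Put $\theta_0=\theta$. For $j=0,\dots,m$ let $\gamma_j=\theta_j/(20n_0)$, and choose $0<\theta_{j+1}\le\gamma_j$ such that Lemma 1 holds with $\gamma=\gamma_j$ and $\kappa=2\theta_{j+1}$. Set $\varepsilon_0=\theta_{m+1}$. Define $\mathcal X_{m+1}=\mathcal B$ and, going downwards,
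$$\mathcal X_j=\mathcal X_{j+1}\cup\big\{t:\ |\mathcal X_{j+1}\cap[t-r,t+r]|>2\theta_{j+1}r\text{ for some }r>0\big\}.$$
The Hardy–Littlewood maximal inequality gives $|\mathcal X_0|\le K|\mathcal B|$.

Let $k_j$ be the largest number of levels outside $\mathcal X_j$ at which a single $\Psi_n$ takes values that are pairwise at least $\theta_j$ apart. A load function has at most $m+1$ values, so $1\le k_0\le\dots\le k_{m+1}\le m+1$. Hence $k_j=k_{j+1}=:k$ for some $j\le m$.

Let $t_1,\dots,t_k\notin\mathcal X_j$ and $n_*$ realize $k_j$. Let $I$ be the maximal interval of indices containing $n_*$ on which $|\Psi_n(t_l)-\Psi_{n_*}(t_l)|\le\theta_j/4$ for all $l$. For $n\in I$ the values $\Psi_n(t_l)$ are at least $\theta_j/2$ apart.

Let $t\notin\mathcal X_{j+1}$ and $n\in I$. Since $k_{j+1}=k$, we have $|\Psi_n(t)-\Psi_n(t_l)|<\theta_{j+1}$ for exactly one $l$. This $l$ is independent of $n\in I$, because all these values move by at most $\theta_{j+1}$ per step and $4\theta_{j+1}<\theta_j/2$.

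Let $P$ list the grey values of the state with index $n_*$. Then $\Psi_{n_*}$ is constant on each component of $\mathbb R\setminus P$, so all levels outside $\mathcal X_{j+1}$ in one component have the same $l$. Thus every state with index in $I$ satisfies (7) with $\mathcal X=\mathcal X_{j+1}$ and $\kappa=2\theta_{j+1}$.

Now take any $t_0\notin\mathcal X_j$. By Lemma 1, no $n_0$ of the numbers $\Psi_n(t_0)$, $n\in I$, are pairwise at least $\gamma_j$ apart. Consecutive ones differ by at most $\gamma_j$. Their oscillation is therefore at most $2n_0\gamma_j=\theta_j/10$.

This applies in particular to $t_1,\dots,t_k$. Since $\theta_j/10+\varepsilon_0<\theta_j/4$, the maximal interval $I$ contains all indices. As $\mathcal X_j\subset\mathcal X_0$, the assertion follows. $\square$

We return to the algorithms. Let $(v^n,p^n,\eta^n)$ belong to the step issued from $u^n$; in the parallel method we take the one in $\Omega_1$. Let $\Psi_n$ be the load function of its restriction to $A$.

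**Lemma 2.** *Suppose that all steps issued from $u^n$ and $u^{n+1}$ restrict to $\varepsilon$-states. Then $|\Psi_{n+1}-\Psi_n|\le C\varepsilon$ outside a set of measure at most $C\varepsilon^{-2}(\Delta_n+\Delta_{n+1})$, where $C$ depends only on $N$ and $D$.*

*Proof.* The estimate for $e$ in Section 2 gives, for $|p|,|p'|\le1$,

$$|a|\,|p-p'|^2\le4e(p,a)+4e(p',a).\tag{8}$$

Put $d=\varepsilon^{-2}(\Delta_n+\Delta_{n+1})$. We discard all levels within $C_1d$ of a value of $u^n$ or $u^{n+1}$, where $C_1$ is large. For a remaining level $t$ let $E_n=\{x\in A:u^n(x)>t\}$. By (4), $\eta^n$ vanishes wherever $v^n\ne u^n$. Hence $\Psi_n(t)=\langle\eta^n,1_{E_n}\rangle$, and likewise for $n+1$.

*Sequential method.* Here $v^n=u^{n+1}$, so
$$\Psi_{n+1}(t)-\Psi_n(t)=\langle\eta^{n+1}-\eta^n,1_{E_{n+1}}\rangle.$$
If $x\in Z$ and $|p^{n+1}(x)-p^n(x)|>\varepsilon$, then $|\nabla u^{n+1}(x)|\le4d$ by (5) and (8), and thus $\nabla1_{E_{n+1}}(x)=0$. The assertion follows from (6).

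*Parallel method.* Let $u^{n+1}=\frac1D\sum_l\hat u_l$. Let $(p_i,\eta_i)$ belong to the step in $\Omega_i$ issued from $u^{n+1}$, so that $\eta_1=\eta^{n+1}$. By convexity and (5),
$$\frac1D\sum_{l,x}e(p_i,\nabla\hat u_l)=\sum_x\Big(\frac1D\sum_l|\nabla\hat u_l|-|\nabla u^{n+1}|\Big)+\sum_xe(p_i,\nabla u^{n+1})\le\Delta_n+D\Delta_{n+1}.$$
By (3), each $\nabla u^n(x)$ equals some $\nabla\hat u_l(x)$. Hence $e(p_i,\nabla\hat u_l)$ and $e(p_i,\nabla u^n)$ are $O(\varepsilon^2d)$ at every pixel. Also $e(p^n,\nabla u^n)\le D\Delta_n$. As in the sequential case we get $\langle\eta_1-\eta^n,1_{E_n}\rangle=O(\varepsilon)$.

It remains to estimate $\langle\eta_1,1_{E_{n+1}}-1_{E_n}\rangle$. Join the pixels of $\Sigma_x$, $x\in Z$, whenever two of the $p_i(x)$ differ by more than $\varepsilon$. Let $U\subset A$ be a component of the resulting graph.

By (8), the functions $u^n$, $\hat u_l$ and $u^{n+1}$ oscillate by $O(d)$ on $U$. So $1_{E_n}$ and $1_{E_{n+1}}$ are constant on $U$. If $U\subset\Omega_i$ for some $i$, then (4) and (6) give $\langle\eta_1,1_U\rangle=\langle\eta_1-\eta_i,1_U\rangle=O(\varepsilon)$. Otherwise each $\hat u_l$ agrees with $u^n$ somewhere on $U$. Then $u^{n+1}-u^n=O(d)$ on $U$, and $1_{E_n}=1_{E_{n+1}}$ there. Summing over the components completes the proof. $\square$

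### 3.2 Convergence Properties

**Theorem 1.** *Let $T$ be injective and $\alpha_T>0$, and let $S$ be diagonal or $\alpha_S=0$. Then, for all data and every $u^0$, the iterates of the sequential method converge. The same holds for the parallel method under condition (3). The limit $u^{(\infty)}$ minimizes $J$ on $u^{(\infty)}+V_i$ for every $i$.*

*Proof.* A *kink* of $u$ is a term $|\nabla u(x)|$ of (1), or a non-constant summand of the $\ell^1$-term, that vanishes at $u$. Let $J_0$ be $J$ without the kinks of $u$. It is continuously differentiable near $u$, and $J_0-\alpha_T\|T\cdot\|^2$ is convex.

Join the pixels of $\Sigma_x$ whenever $\nabla u(x)=0$. The components of this graph, including single pixels, are the *zones* of $u$. A zone $A$ is *loaded* if $\langle J_0'(u),1_A\rangle\ne0$.

Among the accumulation points with the fewest kinks, choose one, $\bar u$, with the most loaded zones. Every accumulation point close enough to $\bar u$ has the same kinks. It therefore has the same $J_0$ and the same zones, and then also the same loaded zones.

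Suppose that $u^n$ does not converge to $\bar u$, and let $r>0$ be small. Since the steps tend to zero, there is a sequence of intervals $[n_1,n_2]$ with $n_1\to\infty$, on which $\|u^n-\bar u\|\le2r$, such that
$$u^{n_1}\to\bar u,\qquad u^{n_2}\to u',\qquad\|u'-\bar u\|=r.$$
Both $\bar u$ and $u'$ are constant on each zone $A$. We show that

$$u'=\bar u\text{ on }A\qquad\text{or}\qquad\langle J_0'(u')-J_0'(\bar u),1_A\rangle=0.\tag{9}$$

If $A$ is not loaded, the second alternative holds. If a pixel of $A$ carries a kink of the $\ell^1$-term, the first holds, because $S$ is diagonal.

In the remaining case put $Z=\{x\in A:\nabla\bar u(x)=0\}$, $\xi=J_0'(\bar u)|_A$ and $\theta=|\langle\xi,1_A\rangle|/3>0$. Take $\varepsilon_0$ from Proposition 1, and $\varepsilon\le\min\{\theta,\varepsilon_0\}$ with $C\varepsilon\le\varepsilon_0$. These numbers do not depend on $r$.

By (4), for small $r$ and large $n_1$, all steps issued from $u^{n_1},\dots,u^{n_2}$ restrict to $\varepsilon$-states. Lemma 2 and Proposition 1 then give $|\Psi_{n_2}-\Psi_{n_1}|\le\theta$ outside a set of measure $O(\sum_{n\ge n_1}\Delta_n)$, which tends to zero.

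On the other hand, a load function vanishes above all grey values of its state. Below them it equals $\langle\eta,1_A\rangle$, whose modulus is at least $2\theta$. If $u'\ne\bar u$ on $A$, then eventually $|\Psi_{n_2}-\Psi_{n_1}|\ge2\theta$ on a fixed interval between the two values. This contradiction proves (9).

Summing over the zones, we obtain
$$0=\langle J_0'(u')-J_0'(\bar u),u'-\bar u\rangle\ge2\alpha_T\|T(u'-\bar u)\|^2>0,$$
which is impossible. Hence $u^n\to\bar u$.

Passing to the limit in (2) gives $J(\bar u)\le J(\bar u+s)+Q(s)$ for $s\in V_i$. Replace $s$ by $ts$, use convexity and let $t\downarrow0$ to get the last assertion. $\square$

## 4 A Non-Convergent Example

We now show that the assumption on $S$ cannot be dropped. A small gradient is passed from pixel to pixel at almost no cost and is turned by an irrational angle on the way. When it has nearly regained its direction it is absorbed, which moves the iterate along a level set of $J$. The $\ell^1$-term supplies the timing, and we construct this part first.

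### 4.1 A Programmable Polyhedron

A *program* is an infinite word over $\{0,1,\dots,r\}$. The letter $0$ halves an *amplitude* $\beta$, which is initially $1$. A letter $k\ge1$, called a *command*, adds $\beta$ to a register $\gamma_k$, which is initially $0$. The *cost* of a program is the sum of the amplitudes of its commands. Inequalities and minima of vectors are understood componentwise.

**Lemma 3.** *There are maps $\Gamma_1,\Gamma_2$ such that*
$$\mathcal K=\{X=(X_1,X_2):\ X_1\le\Gamma_1(X_2),\ X_2\le\Gamma_2(X_1)\}$$
*is a convex polyhedron with the following property. For every program of finite cost there is a starting point from which the alternating updates $X_1\leftarrow\Gamma_1(X_2)$, $X_2\leftarrow\Gamma_2(X_1)$ stay in $\mathcal K$ and converge. After each sweep the registers are given by fixed linear functions of $X_1$, and also by fixed linear functions of $X_2$. The commands are executed in order, at most one per sweep, at times that do not depend on later letters.*

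*Proof.* As in [11], we store the word in a Cantor set. Let $r+1$ be a blank letter, $B=2r+4$ and $I_k=[2k/B,(2k+1)/B]$ for $0\le k\le r+1$. Choose continuous piecewise affine functions $f,f_0,\dots,f_r$ such that $f(t)=Bt-2k$ on $I_k$, while $f_k$ is $1$ on $I_k$ and $0$ on the other intervals. With $\beta=1-\gamma_0/2$, consider the recursion
$$\sigma^+=\tfrac12\sigma,\qquad\tau^+=\tfrac12\sigma f(\tau/\sigma),$$
$$q_k^+=\min\{2q_k,2\beta-2q_k\}+\sigma f_k(\tau/\sigma),\qquad\gamma_k^+=\gamma_k+\max\{2q_k-\beta,0\},\qquad0\le k\le r.$$
Start from $\sigma=1$, $\tau=\sum_{n\ge0}2k_nB^{-n-1}$ and $q=\gamma=0$. At time $n$ we have $\tau/\sigma\in I_{k_n}$.

A non-blank letter $k$ read at time $n$, while $q=0$, puts $2^{-n}\le\beta$ into $q_k$. This number doubles until it equals $\beta$. In the next step $q_k$ returns to $0$ and $\gamma_k$ grows by $\beta$. We insert blanks after each letter of the program until this has happened. Then the recursion executes the program. Its orbit has finite length, since each letter contributes $3\beta$ to the variation of $(q,\gamma)$.

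Let $y^n$ collect the states at times $n$ and $n+1$ and the constant $1$. The recursion is a linear combination of affine functions and their moduli. Hence there are matrices $B_1,B_2$ with
$$\hat y^n=\min\{B_2y^n,0\},\qquad y^{n+1}=B_1\hat y^n.$$
By adding rows to $B_2$ we arrange that $y^n$, and the $\ell^1$-distance of the two states in $y^n$, are linear functions of $\hat y^n$. Let the linear form $\chi$ be a large multiple of this distance. Then $\sum_n\chi(\hat y^n)<\infty$. Since the recursion is Lipschitz, $\chi(\hat y^n)$ dominates $\|y^{n+1}-y^n\|_\infty$ and $\|\hat y^{n+1}-\hat y^n\|_\infty$.

Use the coordinates $X_1=(y,0)+t_1\mathbf 1$ and $X_2=(\hat y,0)+t_2\mathbf 1$, where $\mathbf 1$ is the vector of ones, and define
$$\Gamma_1(X_2)=(B_1\hat y,0)+(t_2+\chi(\hat y))\mathbf 1,\qquad\Gamma_2(X_1)=(\min\{B_2y,0\},0)+t_1\mathbf 1.$$
These maps are concave and piecewise linear, so $\mathcal K$ is a convex polyhedron. Started from $y^0,\hat y^0$ and $t_1=t_2=0$, the updates reproduce $y^n$ and $\hat y^n$. By the choice of $\chi$, all coordinates of $X$ are nondecreasing and bounded. After each update one of the two constraints is an equality, and the other holds because the next update decreases no coordinate. $\square$

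### 4.2 A Controlled Problem

Identify $\mathbb R^2$ with $\mathbb C$, and fix $R\in\mathbb C$ with $|R|=1$ that is not a root of unity. Put
$$G(y,\beta)=\tfrac14\sum_{\nu=0}^3|y+\mathrm i^\nu\beta|.$$
Then $G(y,\beta)\ge G(y,0)=|y|$. Let $\beta>0$. All subgradients of $G(\cdot,\beta)$ have modulus less than $1$, since the points $\mathrm i^\nu\beta$ are not collinear. By homogeneity and compactness, they stay away from the unit circle while $|y|/\beta$ is bounded. As $|y|/\beta\to\infty$, they approach $y/|y|$.

Our variables are $z=(w,a,b,c,X)$ with $w,a,b,c\in\mathbb C$. There are controls $\beta_a,\beta_b,\beta_c\in\mathbb R$ and $\ell\in\mathbb C$. We say that $a$ is *smoothed* if $\beta_a=\beta$ and $\beta_b=\beta_c=0$, and similarly for $b$ and $c$. We use ten commands, each assigned to a block. An arrow denotes a change of the smoothed variable.

- Block 1: $c\to b$, $a\to b$, $a\to c$, and the four *shifts* $\ell\leftarrow\ell+\mathrm i^\nu\beta$.
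- Block 2: $\text{none}\to c$, $b\to a$, $c\to\text{none}$.

Each command adds $\beta$ times a fixed vector to the controls. We read the commands of block $i$ from $X_i$. The controls are then linear functions of $X$, and $\ell$ depends only on $X_1$. Define the subspaces
$$W_1=\{a+b+c=0,\ w=\ell(X),\ X_2=0\},\qquad W_2=\{a+Rb=0,\ w=c,\ X_1=0\}.$$

Let $\zeta_1(z),\dots,\zeta_{12}(z)$ be the linear maps $\frac14(a+\mathrm i^\nu\beta_a)$, $\frac14(b+\mathrm i^\nu\beta_b)$ and $\frac14(c+\mathrm i^\nu\beta_c)$. Let $\omega:\mathbb C\to\mathbb R$ be convex and smooth near $0$, with $\omega(0)=0$ and $\omega'(0)=0$. For $\delta\ge1$ set
$$F(z)=\tfrac12|z|^2+G(a,\beta_a)+G(b,\beta_b)+G(c,\beta_c)+\sum_k\omega(\zeta_k),$$
$$\tilde Q(z)=(\delta-1)\Big(\tfrac12|z|^2+\sum_k|\zeta_k|^2\Big).$$

The *controlled iteration* performs $L_1$ steps in block 1, then $L_2$ steps in block 2, and so on. At the first step of each visit to block $i$, the vector $X_i$ is updated as in Lemma 3. With $X$ so prescribed, each step minimizes $F(z)+\tilde Q(z-z^{\rm old})$ over $z\in z^{\rm old}+W_i$. We start from $w=1/2$ and $a=b=c=0$.

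**Lemma 4.** *There is a program of finite cost for which $a,b,c\to0$ and the accumulation points of $w$ form the unit circle.*

*Proof.* Say that the system is *at rest* if $a=b=c=0$ and nothing is smoothed. Fix $m\ge1$ and a small $\mu>0$. A *cycle* starts at rest with $w=w_0$, where $1-3\mu\le|w_0|\le1-\mu$. It consists of the $2m+3$ commands
$$\text{none}\to c\to b\to a\to\dots\to b\to a\to c\to\text{none},$$
in which $b\to a$ occurs $m$ times. The pauses between commands are arbitrary.

*The effect of a cycle.* We claim that, for small $\beta$, after every step the unsmoothed variables among $a,b,c$ vanish and the smoothed one has modulus at most $2\beta/\mu$.

We argue by induction, together with $w=w_0+O(\beta)$. At the points in question, all terms other than $\frac12|w|^2$ and the three terms $G$ have gradients $O(\beta)$ with respect to $(w,a,b,c)$. Moreover $w$ and the subgradients of the smoothed term have modulus at most $1-\vartheta$, where $\vartheta>0$ depends only on $\mu$.

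First exclude steps in block 2 with $c$ smoothed. By the assignment of the commands to the blocks, there is exactly one admissible point at which the unsmoothed variables vanish. In passing to it the non-zero variable stays in place, is handed over with unchanged modulus, or, at the last command, is absorbed by $w$.

Perturb this point admissibly, and let $U$ be the sum of the moduli of the changes of the unsmoothed variables. Their terms $G$ increase by $U$. By the definition of $W_i$, the smoothed term and $\frac12|w|^2$ together decrease by at most $(1-\vartheta)U$. The other terms decrease by at most $O(\beta)U$. So this point is the minimizer.

Now consider a step in block 2 with $c$ smoothed. For $a=b=0$ and $|c|\le2\beta/\mu$ the objective is, up to a constant,
$$G(c,\beta)+w_0\cdot c+O(\beta^2).$$
The first two terms sum to $\beta$ at $c=0$ and to at least $2\beta$ on the boundary of the disc. Hence the minimizer in $c$ is interior and satisfies

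$$-w_0+O(\beta)\in\partial G(\cdot,\beta)(c).\tag{10}$$

Moving $a,b$ away from zero costs $|a|+|b|$ and gains only $O(\beta)(|a|+|b|)$. This proves the claim.

Let $c_0$ be the value of $c$ just before the command $c\to b$, so that $w=w_0+c_0$ at that time. Each command $b\to a$ multiplies the transported vector by $R$, and block 2 preserves $w-c$. The cycle therefore ends at rest with

$$w=w_0+(1-R^m)c_0.\tag{11}$$

The same argument shows that, at rest and for $|w|\le1-\mu$, nothing happens during pauses and a shift just adds $\mathrm i^\nu\beta$ to $w$.

*A full turn.* Choose $m$ such that $R^m=e^{\mathrm i\epsilon}$ with $\epsilon>0$ as small as we like. By (10) and the properties of $G$, we can choose $\mu\le\epsilon$ so small that for all small $\beta$
$$|c_0|\ge(2m+3)\beta/\epsilon^2,\qquad\Big|\frac{c_0}{|c_0|}+\frac{w_0}{|w_0|}\Big|\le\epsilon.$$
Put $\varrho=\epsilon|c_0|$. From now on the implied constants are absolute. By (11), a cycle increases $\arg w$ by $\varrho(1+O(\epsilon))$ and changes $|w|$ by $O(\epsilon\varrho)$. Its cost is $(2m+3)\beta\le\epsilon\varrho$.

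Before the first cycle and after each cycle, we use shifts to bring $|w|$ within $\beta$ of $1-2\mu$. A suitable shift moves $|w|$ towards this value by an amount between $\beta/2$ and $\beta$. So the correction after a cycle costs $O(\epsilon\varrho)$.

A corrected cycle thus advances $\arg w$ by at least $\varrho/2\ge\beta$ at cost $O(\epsilon\varrho)$. Finitely many cycles produce a full turn, at total cost $O(\epsilon)$.

*The program.* We concatenate full turns with parameters $\epsilon_j\le2^{-j}$, $\mu_j\le\mu_{j-1}/2$ and $\beta_j\le\mu_j^2$. The amplitude is halved only at rest. The initial correction in turn $j$ costs $O(2^{-j})$, so the total cost is finite. The recursive choice of the letters is legitimate, because execution times do not depend on later letters.

Now $a,b,c\to0$ and $|w|\to1$, while $\arg w\to\infty$ in steps tending to zero. $\square$

### 4.3 Realization as an Image

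**Theorem 2.** *Let $T=I$, $\alpha_S=\alpha_T=1$, $\delta\ge1$ and $L_1,L_2\ge1$. There are $N$, two overlapping stripes $\Omega_1,\Omega_2$, an operator $S$, data $g_S,g_T$ and an initial value $u^0$ such that the accumulation points of the sequential method form a circle in $H$.*

Here $\delta=1$ means exact subspace minimization.

*Proof.* Append to $z$ as many coordinates as $\mathcal K$ has defining linear inequalities. They vanish initially and on $W_1$ and $W_2$, so they never change.

*The image.* We define an affine map $\iota$ from the variables $z$ into $H$. Start with
$$\iota z(l,j)=l+\lambda_l(z),$$
where the $\lambda_l$ are linear forms. The stripes are $\Omega_1=\{l\le l_1\}$ and $\Omega_2=\{l\ge l_2\}$.

On the rows outside $\Omega_i$ we place small forms whose common kernel is $W_i$. On rows of the overlap we add further forms such that $N\sum_l\lambda_l(z)^2=\frac12|z|^2$. We leave four consecutive rows $l_0-1,\dots,l_0+2$ of the overlap with $\lambda_l=0$. In twelve well separated interior columns $j_k$ we redefine
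$$\iota z(l_0+1,j_k)=l_0+\operatorname{Re}\zeta_k,\qquad\iota z(l_0,j_k+1)=l_0+\operatorname{Im}\zeta_k.$$
All this is possible for every large $N$. We then have
$$\iota z-\iota z'\in V_i\iff z-z'\in W_i,\qquad\|\iota z-\iota0\|^2=\tfrac12|z|^2+\sum_k|\zeta_k|^2.$$
In particular $\iota$ is injective, and $Q$ corresponds to $\tilde Q$.

The gradient at $(l_0,j_k)$ equals $\zeta_k$. Four other gradients depend on $\zeta_k$. For $\zeta_k=0$ they equal $(2,1)$, $(1,-1)$, $(1,0)$ and $(1,0)$, so the sum of their lengths is smooth near $\zeta_k=0$. Let $\omega(\zeta_k)$ be this sum plus $|\zeta_k|^2$, minus its affine approximation at $0$. This $\omega$ does not depend on $N$. All remaining gradients are $(1+\lambda_{l+1}-\lambda_l,0)$ or zero. Their lengths are affine in $z$ as long as all $|\lambda_l(z)|<1/2$.

Take the trajectory of Lemma 4 for this $\omega$. It is bounded, and $|\lambda_l(z)|\le|z|/\sqrt{2N}$. We fix $N$ so large that $|\lambda_l|<1/2$ on a neighbourhood of the trajectory. For any $\Lambda$ we can then choose $g\in H$ such that, on this neighbourhood,

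$$\|\iota z-g\|^2+\sum_x|\nabla\iota z(x)|=F(z)-\Lambda\,\mathbf 1\cdot X+\text{const}.\tag{12}$$

*Choice of $\Lambda$.* Consider a step of the controlled iteration in block $i$, with result $z^*$. Every $z\in z^{\rm old}+W_i$ with $X\in\mathcal K$ satisfies $X\le X^*$. Raise $X$ to $X^*$, and change $w$ by the corresponding change of $\ell$.

For $z$ near $z^*$, this alters $F+\tilde Q(\cdot-z^{\rm old})$ by at most $C\,\mathbf 1\cdot(X^*-X)$, where $C$ is independent of the step. It lowers the linear term in (12) by $\Lambda\,\mathbf 1\cdot(X^*-X)$. Take $\Lambda>C$. Then $z^*$ minimizes (12) plus the surrogate term subject to $z\in z^{\rm old}+W_i$ and $X\in\mathcal K$. This holds locally, and hence globally by convexity.

*Choice of $S$.* The polyhedron $\mathcal P=\{\iota z:X\in\mathcal K\}$ is described by affine equations $\psi_k(u)=0$ and inequalities $\tilde\psi_k(u)\le0$. Thanks to the appended coordinates, there are at most $N^2$ of them in total. Put
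$$\Pi(u)=\sum_k|\psi_k(u)|+\sum_k\big(|\tilde\psi_k(u)|+\tilde\psi_k(u)\big).$$

We use Hoffman's bound [8]: the distance from the solution set of a consistent system of linear inequalities is at most a constant times the residual, and the constant depends only on the matrix. It gives
$$\operatorname{dist}\big(u,\mathcal P\cap(u^{\rm old}+V_i)\big)\le C'\,\Pi(u)\qquad\text{for }u^{\rm old}\in\mathcal P,\ u\in u^{\rm old}+V_i.$$
The other terms of the objective are Lipschitz on bounded sets. So for large $\Lambda'$ each constrained minimizer $\iota z^*$ is a local, and hence the global, solution of (2) for
$$J(u)=\Lambda'\Pi(u)+\|u-g\|^2+\sum_x|\nabla u(x)|.$$
Up to a constant this is of the form (1). The moduli in $\Lambda'\Pi$ define $S$ and $g_S$, and its affine part is absorbed into $g_T$.

The sequential method started at the image of the initial $z$ therefore reproduces the controlled iteration. By Lemmas 3 and 4, $X$ converges, $a,b,c\to0$, and $w$ accumulates on the unit circle. Since $\iota$ is a similarity in $w$, the accumulation points form a circle. $\square$

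*Remark 1.* For $1<\delta<2$ the example satisfies the hypotheses of the last case of [7, Theorem 1]. None of its accumulation points is the minimizer, because the strictly convex $J$ is constant on the circle.

*Remark 2.* The operator $S$, the data and the initial value in Theorem 2 are specially constructed. We do not know whether such behaviour occurs when $S=T$ is a blurring operator, as in the experiments of [7]. Theorem 1 also does not treat non-injective $T$, or the parallel method when (3) fails, as it does for two non-empty subdomains.
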